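# Tight Bounds on the Search Radius of Iterative Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative causal discovery (ICD) algorithm of Rohekar et al. (2021) seeks separating sets of size $r$ within distance $r$ of the tested pair. We determine how far such a search can be narrowed in the worst case, given a perfect independence oracle on $N$ observed variables. Distances are measured after all lower-order independences have been removed. For a search that tries every set in range, radius $\lceil r/2\rceil$ is necessary and sufficient to recover every skeleton. Pairs separable by two nodes need only radius one. For every fixed $k\ge3$, however, models in which all non-adjacent pairs are separable by $k$ nodes have worst-case radius $N/4+O(k)$, even if conditioning sets of any size are allowed. Without latent confounders, size can be traded for radius: for fixed $k\ge7$, the radius-$r$ search needs $\sqrt N+O(k)$ iterations in the worst case. The examples also refute two guarantees stated for ICD. It can retain an edge for $\Omega(N)$ iterations although three nodes separate its endpoints. With all three of its ICD-Sep conditions in use, it returns a false edge on a fully observed DAG with 17 nodes.

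## 1 Introduction

Constraint-based causal discovery deletes an edge when it finds a set of variables that renders the endpoints independent (Spirtes et al., 2000). Small conditioning sets are desirable because their conditional independence (CI) tests are more reliable. Sets near the tested pair are desirable because there are fewer of them to try.

The ICD algorithm (Rohekar et al., 2021) is designed to have both advantages. One parameter $r$ fixes the size of the conditioning set and bounds its distance from the tested pair. The analysis asserts that nothing is lost: iteration $r$ should delete every remaining edge whose endpoints can be separated by $r$ nodes.

In this paper we ask what relation between size and distance actually holds. If only the final skeleton matters and all sets in range are tried, the radius can be halved, and it cannot be reduced further at any iteration (Proposition 1). If edges must be deleted on time, radius one suffices up to size two (Proposition 2), while size three can require radius about $N/4$ (Proposition 3). Without latent confounders, the worst-case size needed at radius $\rho$ is about $N/\rho$ when minimum separating sets are bounded by a fixed $k\geq7$ (Proposition 4). Section 4 gives the consequences for ICD itself. All results assume a perfect oracle and concern the worst case.

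## 2 Related Work

It is well known that, under latent confounding, separating sets may need nodes adjacent to neither endpoint. This motivates the D-Sep sets of FCI (Spirtes et al., 1999, 2000). Claassen et al. (2013) discuss a five-node example with a required node at distance two, and note that the degree does not bound the size of D-Sep sets. Our two examples with latent confounders are extensions of that five-node graph.

The closest work is that of Chen et al. (2021), whose local FCI algorithm also restricts the search by distance. They show by example that a neighborhood-based separating set can be larger than a minimum one, and that a set separating two nodes in a local subgraph need not separate them in the full graph. They then use local sets under additional assumptions on the distribution. We study exact separation and bound the radius of *all* separating sets. We know of no earlier tight bounds on this quantity, and of no published counterexample to ICD.

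Learning from low-order tests was studied by Spirtes (2001), Wienöbst and Liśkiewicz (2020), and Kocaoglu (2023). The last two search over all small sets, regardless of distance. Our Lemma 4 adapts Kocaoglu's closure argument and is not claimed as new. The lower bounds of Mokhtarian et al. (2020) and Franquesa Monés et al. (2026) concern the number of tests rather than their location. We treat separating sets as vertex cuts, following Tian et al. (1998) and van der Zander et al. (2019).

## 3 Size and Radius of Separating Sets

We begin with definitions and two examples, and then state the bounds. Complete proofs are in the supplementary material.

### 3.1 Preliminaries

Let $\mathcal M$ be a maximal ancestral graph (MAG) over $N$ observed nodes. Every MAG describes the observed independences of some DAG with latent and selection variables (Richardson and Spirtes, 2002). A *separating set* for $(A,B)$ is a set of other nodes that m-separates them, and the oracle reports m-separation. Nodes joined by $\leftrightarrow$ are *spouses*. None of our examples uses selection bias.

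**Definition 1 (Order).** The *order* of a non-adjacent pair is the size of its smallest separating set. The class $\mathbb D^k$ consists of the MAGs in which all non-adjacent pairs have order at most $k$. The undirected graph $\mathcal G_r$ joins the pairs that have no separating set of size at most $r$.

Thus $\mathcal G_r$ is the skeleton of the $r$-representing partial ancestral graph (PAG), which ICD aims to hold after iteration $r$.

**Definition 2 (Radius).** The *radius* of a nonempty set $\mathbf Z$ for $(A,B)$ is the largest distance in $\mathcal G_{|\mathbf Z|-1}$ from a node of $\mathbf Z$ to $\{A,B\}$. The empty set has radius zero.

**Definition 3 (Ball search).** Ball search with *schedule* $\rho(\cdot)$ starts from the complete graph. In iteration $r=0,\dots,N-2$, it tests each remaining edge $(A,B)$ against every set of size $r$ within distance $\rho(r)$ of $\{A,B\}$, and deletes the edge if one separates. Distances refer to the graph held at the start of the iteration.

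ICD uses the schedule $\rho(r)=r$ and places further restrictions on the sets.

A node is *anterior* to $Y$ if it has a path to $Y$, possibly trivial, whose edges are undirected or directed toward $Y$. Write $\mathrm{ant}(\mathbf X)$ for the nodes anterior to some member of $\mathbf X$. Without undirected edges these are the ancestors of $\mathbf X$. The *augmented graph* $H(\mathbf X)$ has node set $\mathrm{ant}(\mathbf X)$. It joins two nodes if they are connected within that set by a *collider path*, that is, a path whose interior nodes are all colliders. For a DAG this is the moral graph.

In any ancestral graph, $\mathbf Z$ m-separates $A$ and $B$ if and only if it separates them in $H(\{A,B\}\cup\mathbf Z)$ (Richardson and Spirtes, 2002, Theorem 3.18). We use three consequences.

- **(F1)** Every separating set for $(A,B)$ meets every $A$–$B$ path of $H(A,B)$.
- **(F2)** A subset of $\mathrm{ant}(A,B)\setminus\{A,B\}$ that meets all these paths is separating. In particular, minimum separating sets are the minimum vertex cuts of $H(A,B)$.
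- **(F3)** If there are no undirected edges, non-adjacent $X,Y$ are separated by the parents of one of them, unless each has a spouse that is a proper ancestor of the other.

For (F3), outside the exceptional case one of the two nodes has neither a child nor a spouse in $\mathrm{ant}(X,Y)$. Its neighbors in $H(X,Y)$ are then exactly its parents.

### 3.2 Two Examples with Distant Separating Sets

Both examples contain the path

$$A\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_m\leftarrow F\rightarrow V_m\leftrightarrow\cdots\leftrightarrow V_1\leftrightarrow B. \tag{1}$$

They differ in how its colliders are made ancestors of $\{A,B\}$. Put $U_0=A$ and $V_0=B$, and give $F$ the index $m+1$.

The **braid** ($m\ge0$) adds $U_i\to V_{i-1}$ and $V_i\to U_{i-1}$ for $1\le i\le m$. It may also have a second copy of $F$ with the same children. The number $r$ of nodes other than $A,B$ is therefore $2m+1$ or $2m+2$.

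The **ladder** ($m\ge1$) instead adds nodes $U_i',V_i'$ for $1\le i\le m$, with edges

$$U_i\to U_i',\qquad V_i\to V_i',\qquad U_m'\to\cdots\to U_1'\to B,\qquad V_m'\to\cdots\to V_1'\to A.$$

It has $4m+3$ nodes. In both graphs, the distance of a node from $\{A,B\}$ equals its index.

**Lemma 1.** *Both graphs are MAGs.*

*(a) In the braid, $(U_i,V_i)$ has order $r-2i$ and is separated by the nodes of index greater than $i$.*

*(b) In the ladder, $(A,B)$ has order three, and each of its separating sets contains $F$.*

*In either graph, every other non-adjacent pair is separated by the parent set of one endpoint, which has size at most two.*

### 3.3 The Optimal Schedule

For a non-adjacent pair $(A,B)$, let *layer* $s$ consist of the nodes at distance $s$ from $\{A,B\}$ in $\mathcal M$. Our bounds in terms of layers also bound the radius, since every $\mathcal G_r$ contains the skeleton of $\mathcal M$. The next lemma shows that two long collider paths, as in (1), are the only reason for a large radius.

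**Lemma 2.** *Let $t$ be least such that layers $1,\dots,t$ contain a separating set for $(A,B)$, and suppose $t\ge1$. Then $\mathrm{ant}(A,B)$ contains collider paths $\pi_A$ from $A$ and $\pi_B$ from $B$ that end in layer $t$. Their interiors are disjoint and lie in layers $1,\dots,t-1$, and each interior meets all these layers.*

**Proposition 1 (Optimal schedule).** *Ball search returns the true skeleton for every MAG if and only if $\rho(r)\ge\lceil r/2\rceil$ for all $r\ge1$. The condition is already necessary for MAGs of degree at most four without selection bias.*

Sufficiency holds because Lemma 2 supplies two anterior nodes per layer. The braids give necessity.

### 3.4 Models with Small Separating Sets

The pair $(A,B)$ in the braid has order $N-2$. One may hope that pairs of small order have nearby separating sets. The following exchange argument gives this up to order two.

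**Lemma 3.** *Let $\mathbf Z$ be a minimum separating set for $(A,B)$, and let $Z\in\mathbf Z$ satisfy $\mathbf Z\setminus\{Z\}\subseteq\mathrm{ant}(A)$. Let $\pi$ be an $A$–$B$ path of $H(A,B)$ that meets $\mathbf Z$ only in $Z$. If $A$ and $Z$ are non-adjacent in $\mathcal G_1$, then $Z$ can be replaced in $\mathbf Z$ by a node $W\in\mathrm{ant}(A,Z)$ lying strictly between $A$ and $Z$ on $\pi$.*

**Proposition 2 (Orders one and two).** *In any MAG, a pair of order at most two has a minimum separating set in which every node is adjacent in $\mathcal G_1$ to a member of the pair.*

The situation changes at order three. Let $R_k(N)$ be the least $\rho$ such that every non-adjacent pair, in every $N$-node MAG of $\mathbb D^k$, has a separating set of radius at most $\rho$. The size of this set is unrestricted. Proposition 2 gives $R_2(N)\le1$.

**Proposition 3 (Order three and above).** *For $k\ge3$ and $N\ge7$,*

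$$\Big\lfloor\frac{N+1}{4}\Big\rfloor\le R_k(N)\le\frac{N+6k+5}{4}.$$

*The lower bound is attained in $\mathbb D^3$ with maximum degree at most three.*

The lower bound is the ladder. For the upper bound, we show that all but $O(k)$ layers crossed by the paths of Lemma 2 contain four nodes, as they do in the ladder.

At the cost of a constant factor, the lower bound extends to algorithms that try to infer the missing edge from local tests of other pairs.

**Corollary 1.** *For $m\ge1$, there are two MAGs in $\mathbb D^9$ on $12m+5$ nodes that have different skeletons and agree on every CI test of radius at most $m$. The tested pair and the size of the conditioning set are arbitrary, and the radius may be computed in either MAG.*

### 3.5 Models without Latent Confounders

In a DAG, parent sets provide separating sets of radius one, but they may be large. We determine how much a wider search can reduce the size.

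**Proposition 4 (Trade-off).** *Let $\rho\ge2$ be an integer.*

*(a) In a MAG without bidirected edges, a pair of order at most $k$ has a separating set within layers $1,\dots,\rho$ of size at most $k+N/(\rho-1)$.*

*(b) If $N\ge4\rho+22$, some $N$-node DAG in $\mathbb D^7$ has a non-adjacent pair all of whose separating sets of radius at most $\rho$ have size at least $N/(\rho+4)$.*

For fixed $k\ge7$, the ratio of the bounds tends to one when $\rho\to\infty$ and $N/\rho\to\infty$. Tying size to radius selects the point where both are about $\sqrt N$.

**Corollary 2.** *Consider ball search with $\rho(r)=r$. For every MAG in $\mathbb D^k$ without bidirected edges, it holds the true skeleton by iteration $\lfloor\sqrt N\rfloor+k+2$. For $N\ge36$, some DAG in $\mathbb D^7$ still leaves it with a false edge after iteration $\lfloor\sqrt N\rfloor-3$.*

With latent confounders, the ladder forces the same search to reach iteration $\lfloor(N+1)/4\rfloor$.

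## 4 Consequences for the ICD Algorithm

In iteration $r$, ICD tests an edge $(A,B)$ against the sets $\mathbf Z$ that satisfy three *ICD-Sep conditions*. We call these sets *admissible*.

1. $|\mathbf Z|=r$.
2. From one fixed endpoint, each node of $\mathbf Z$ is reached by a path of length at most $r$ whose other nodes lie in $\mathbf Z$. Every consecutive triple on this path is a collider or a triangle in the current graph.
3. Each node of $\mathbf Z$ is a *possible ancestor* of $A$ or $B$. That is, it has a path to one of them on which no edge has an arrowhead at its earlier end or a tail at its later end.

Condition 3 is part of the published algorithm, where it is presented as an optional way to save tests. ICD stops when no edge has an admissible set.

After each iteration, the skeleton is oriented afresh from the recorded separating sets, as in Lemma 2 of Rohekar et al. (2021). The rules are R0–R4 in the numbering of Zhang (2008). Rule R0 marks an unshielded triple as a collider when its middle node is absent from the recorded set. No rule erases an arrowhead. The rules are sound: given the skeleton of a MAG and valid separating sets, they produce only marks of that MAG (Spirtes et al., 1999; Zhang, 2008).

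Our results hold for every ordering of edges, sets, and applications of R1–R4. Deletions may take effect immediately or at the end of an iteration.

**Lemma 4.** *Suppose $\mathcal M$ has no undirected edges, and $\mathcal G_r$ is oriented using separating sets of size at most $r$. Then every ancestor in $\mathcal M$ is a possible ancestor in the result.*

### 4.1 Anytime Property and Efficiency

A ladder with $m\ge3$ contradicts Lemma 1 and Corollary 1 of Rohekar et al. (2021), which would give $(A,B)$ a separating set of size three within distance three in $\mathcal G_2$. Their proof takes every minimal separating set to be contained in a D-Sep set. The known result is weaker: a D-Sep set is separating, but it need not contain a separating set of minimum size.

**Proposition 5.** *For $m\ge6$, there is a MAG in $\mathbb D^3$ with $5m+3$ nodes and maximum degree four on which ICD, with or without condition 3, retains a false edge through iteration $m$. By then it has tested this edge against at least $2^{\lfloor m/2\rfloor}$ sets.*

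For comparison, trying all sets of size at most three recovers this skeleton with $O(N^5)$ tests.

### 4.2 Correctness

An edge that is deleted late can create a false arrowhead. Through condition 3, this arrowhead can then make another false edge permanent. Let $\mathcal D^*$ be the following fully observed DAG on 17 nodes.

| Nodes | Parents |
|---|---|
| $Q,C_1,\dots,C_5$ (the *sources*) | none |
| $A$ | $Q,C_1,\dots,C_5$ |
| $P$ | $A,C_1,\dots,C_5$ |
| $U$ | $A$ |
| $Y_1,\dots,Y_4$ | $A,P,U$ |
| $F$ | $P,U$ |
| $W_1,W_2$ | $F$ |
| $B$ | $Y_1,\dots,Y_4,W_1,W_2$ |

**Proposition 6.** *Run ICD with conditions 1–3 and a perfect oracle for $\mathcal D^*$. After iteration 5, it has an arrowhead at $A$ on the true edge $A\to P$. Its final output joins $Q$ and $P$, although $\{A,C_1,\dots,C_5\}$ separates them.*

The pair $(Q,P)$ should be separated in iteration 6, but the false arrowhead excludes $A$ at that time. Once the arrowhead is corrected, ICD considers only sets of size at least seven, and only six candidates are available. Hence Proposition 1 of Rohekar et al. (2021) fails for the algorithm with all three conditions. We make no claim against the final output when condition 3 is omitted.

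## 5 Conclusions

For ball search with a perfect oracle, $\lceil r/2\rceil$ is exactly the smallest schedule that always recovers the skeleton. However, no schedule depending only on $r$ guarantees $\mathcal G_r$ after every iteration $r$, because a pair of order three can require linear radius. Without latent confounders, the schedule $\rho(r)=r$ takes about $\sqrt N$ iterations in the worst case on $\mathbb D^k$, for fixed $k\ge7$.

For ICD, late deletions also affect orientation, so its intermediate marks cannot safely be used for pruning. These examples do not contradict its reported performance on random graphs. We leave open how often late deletions occur there, and whether the lower bound of Proposition 4 holds for some $k<7$.

# Supplementary

## A Proofs of the Bounds on Size and Radius

Write $H=H(A,B)$. Given a minimum separating set $\mathbf Z$, let $\mathbf K_A$ and $\mathbf K_B$ be the components of $A$ and $B$ in $H-\mathbf Z$. When there are no undirected edges, an augmented graph is a union of cliques, each consisting of a bidirected component and its parents.

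**Proof of Lemma 1.** In the braid, directed edges lower the index by one, and those between lettered nodes exchange $U$ and $V$. Spouses have the same letter and consecutive indices, so neither is an ancestor of the other. The braid is thus ancestral. The exception in (F3) forces the two indices to be equal, so it applies only to the pairs $(U_i,V_i)$.

The other nodes of $H(U_i,V_i)$ are the $r-2i$ nodes of larger index. Each is adjacent there to both $U_i$ and $V_i$. The nodes $U_i$ and $V_i$ are not adjacent there, since they lie in different bidirected components and have no children in this set. Part (a) follows from (F1) and (F2).

The ladder is acyclic. The proper descendants of $U_i$ are primed nodes and $B$, and those of $V_i$ are primed nodes and $A$. Hence it is ancestral, and the exception in (F3) applies only to $(A,B)$. The graph $H$ consists of the cliques

$$\{A,U_1,\dots,U_m,F,V_1'\},\qquad\{B,V_1,\dots,V_m,F,U_1'\},$$

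and the cliques formed by a primed node with its parents. So $\{F,U_1',V_1'\}$ is a cut. The paths $\langle A,F,B\rangle$, $\langle A,U_1,U_1',B\rangle$ and $\langle A,V_1',V_1,B\rangle$ are internally disjoint, and (b) follows from (F1).

All non-adjacent pairs in both graphs are separable, so both graphs are maximal. ∎

**Proof of Lemma 2.** The anterior nodes in layers $1,\dots,t-1$ do not separate $A$ and $B$. By (F2), some $A$–$B$ path of $H$ avoids them. This path has an interior node, because $A$ and $B$ are non-adjacent in $H$ by (F1). Its first and last edges give collider paths from $A$ and from $B$ to layers at least $t$.

Cut each collider path at its first node in layer $t$. Edges of $\mathcal M$ change the layer by at most one, so each path meets all earlier layers. If $\pi_A$ contained $B$, or $\pi_B$ contained $A$, or their interiors met, we would obtain a collider path from $A$ to $B$ inside $\mathrm{ant}(A,B)$. This would make $A$ and $B$ adjacent in $H$. ∎

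**Proof of Proposition 1.** Suppose $\rho(r)\ge\lceil r/2\rceil$ for all $r\geq1$. Pairs of order zero are deleted in iteration 0. For any other non-adjacent pair, take $t$ from Lemma 2. All anterior nodes in layers $1,\dots,t$ together form a separating set, by (F1) and (F2). Its size $r$ is at least $2(t-1)+1$, so $t\le\lceil r/2\rceil$. True edges are never deleted, so this set is in range in iteration $r$.

Conversely, take the least $r\geq1$ with $\rho(r)<\lceil r/2\rceil$, and consider the braid on $r+2$ nodes. By Lemma 1, every non-adjacent pair other than $(A,B)$ has a separating set of some size $s<r$ within distance $\lceil s/2\rceil$. For $r\le2$, the only possible such pair is the two copies of $F$, with $s=0$. All these edges are deleted before iteration $r$.

The only separating set for $(A,B)$ has size $r$ and contains $F$. In iteration $r$, the node $F$ is at distance $m+1=\lceil r/2\rceil>\rho(r)$. The edge $(A,B)$ is therefore never deleted. ∎

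**Proof of Lemma 3.** Each node of $\mathbf K_A$ is anterior to $A$ or to $B$. An anterior path from it to $B$ is a path of $H$, so it meets $\mathbf Z$. Hence $\mathbf K_A\cup\mathbf Z\subseteq\mathrm{ant}(A,Z)$.

Consider an edge of $H$ with an end in $\mathbf K_A$. All other nodes of the corresponding collider path are adjacent in $H$ to that end, so they lie in $\mathbf K_A\cup\mathbf Z$. The edge thus belongs to $H(A,Z)$. Consequently, if an $A$–$B$ path of $H$ meets $\mathbf Z$ only in $Z$, its segment from $A$ to $Z$ lies in $H(A,Z)$.

By assumption, $(A,Z)$ has a separating set of size at most one. By (F1), it is a single node $W$ interior to all these segments, including that of $\pi$. Now (F2) shows that $(\mathbf Z\setminus\{Z\})\cup\{W\}$ separates $A$ and $B$. ∎

**Proof of Proposition 2.** Order zero is trivial. For order one, fix an $A$–$B$ path of $H$ and take the separating node nearest to $A$ on it. By Lemma 3, this node is adjacent to $A$ in $\mathcal G_1$.

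For order two, Menger's theorem gives internally disjoint $A$–$B$ paths $\pi_1,\pi_2$ in $H$. Every minimum separating set has the form $\{Z_1,Z_2\}$ with $Z_i$ on $\pi_i$.

Suppose some such set lies in $\mathrm{ant}(A)$. Among these sets, minimize the sum of the distances from $A$ along the two paths. A replacement from Lemma 3 would stay in $\mathrm{ant}(A)$ and lower the sum. So both nodes are adjacent to $A$ in $\mathcal G_1$. The case of $\mathrm{ant}(B)$ is symmetric.

Otherwise, every minimum separating set has one node anterior only to $A$ and one anterior only to $B$. Number the paths so that some such set has $Z_1\in\mathrm{ant}(B)$ and $Z_2\in\mathrm{ant}(A)$. Among sets of this type, minimize the distance from $A$ to $Z_1$ along $\pi_1$ plus the distance from $B$ to $Z_2$ along $\pi_2$.

If $Z_1$ were not adjacent to $A$ in $\mathcal G_1$, Lemma 3 would give a minimum separating set $\{W,Z_2\}$ with a smaller sum. The assumption of this case forces $W\in\mathrm{ant}(B)$, a contradiction. Symmetrically, $Z_2$ is adjacent to $B$. ∎

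**Proof of Proposition 3.** *Lower bound.* Take the ladder with $m=\lfloor(N-3)/4\rfloor$ and add isolated nodes. By Lemma 1, $\mathcal G_2$ is the true skeleton plus the edge $(A,B)$. Every separating set for $(A,B)$ has at least three nodes and contains $F$. Its radius is therefore at least $m+1=\lfloor(N+1)/4\rfloor$.

*Upper bound.* Take a pair of positive order, a minimum separating set $\mathbf Z$, and $t,\pi_A,\pi_B$ from Lemma 2. Suppose $j\le k$ of the layers $1,\dots,t-1$ meet $\mathbf Z$. Call the others *free*. They form at most $j+1$ runs of consecutive layers.

Every node of $\pi_A$ other than $A$ is adjacent to $A$ in $H$, so it lies in $\mathbf K_A\cup\mathbf Z$. Each free layer therefore meets $\mathbf K_A$. Call a free layer $s$ *thin* if it contains exactly one node $T_s$ of $\mathbf K_A$. The path $\pi_A$ then crosses this layer only at $T_s$. We claim that a run contains at most two thin layers.

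Let $s<u$ be thin layers of one run. We first show:

> $(*)$ Every node of $\pi_A$ in layers $s,\dots,u$ is an ancestor of $T_s$ or $T_u$.

Such a node is a collider on $\pi_A$. Since it has an arrowhead, its anterior path to $\{A,B\}$ is directed. This path ends in layer zero, so it must reach layer $s$ or $u$. Up to the first such moment it avoids $\mathbf Z$ and stays in $\mathbf K_A$. It therefore passes through $T_s$ or $T_u$, proving $(*)$.

The successor of $T_s$ on $\pi_A$ lies in layer $s+1$ and is a spouse of $T_s$. It is not an ancestor of $T_s$, so by $(*)$ it is an ancestor of $T_u$. Hence $T_u$ is not an ancestor of $T_s$. The same argument with the predecessor of $T_u$ shows that $T_s$ is not an ancestor of $T_u$. If a run had three thin layers, $(*)$ would make the middle node an ancestor of one of the other two. This proves the claim.

The claim also holds for $\mathbf K_B$. A free layer has at least four nodes, less one for each side on which it is thin. Each of the other $j$ layers has at least two nodes by Lemma 2. Counting also $A$, $B$ and a node of layer $t$,

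$$N\ge 3+2j+4(t-1-j)-4(j+1)=4t-6j-5.$$

Thus $t\le(N+6k+5)/4$. ∎

**Proof of Corollary 1.** Let $\mathcal M$ consist of three ladders sharing only $A$ and $B$, with distant nodes $F_1,F_2,F_3$. Let $\mathcal M^+$ have the additional edge $A\leftrightarrow B$. As in Lemma 1, both graphs are ancestral, and parent sets of size at most three separate all non-adjacent pairs other than $(A,B)$. This pair has order nine in $\mathcal M$. So both graphs are MAGs in $\mathbb D^9$, and for both, $\mathcal G_3$ is the skeleton of $\mathcal M^+$.

Suppose they disagree on the test of $(X,Y)$ given $\mathbf Z$. The anterior set must contain $A$ and $B$, so it contains every node. Since $A$ and $B$ have no children, both lie in $\{X,Y\}\cup\mathbf Z$.

The extra edges in the augmented graph of $\mathcal M^+$ join the clique of $A$ to the clique of $B$. Each $F_i$ belongs to both cliques. If some $F_i\notin\mathbf Z$, every extra edge could be bypassed through $F_i$ and the answers would agree. Hence $F_1,F_2,F_3\in\mathbf Z$.

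If $|\mathbf Z|=3$, then $\{X,Y\}=\{A,B\}$ and both graphs report dependence. So $|\mathbf Z|\ge4$, and the radius is measured in a subgraph of $\mathcal G_3$. There the $F_i$ are at mutual distance at least $2m+2$. At most one is within distance $m$ of $X$, and at most one within distance $m$ of $Y$. The radius exceeds $m$. ∎

**Proof of Proposition 4.** *(a)* Collider paths have at most two edges, so an edge of $H$ changes the layer by at most two. Let $\mathbf Z$ be a minimum separating set. By symmetry, assume $|\mathbf K_A|\le N/2$. By averaging over $t\in\{1,\dots,\rho-1\}$, some layers $t,t+1$ together contain at most $N/(\rho-1)$ nodes of $\mathbf K_A$. Take these nodes, together with the nodes of $\mathbf Z$ in layers at most $t+1$.

An $A$–$B$ path of $H$ stays in $\mathbf K_A$ until it first meets $\mathbf Z$. Either that node of $\mathbf Z$ was taken, or the path has already visited layer $t$ or $t+1$. The chosen set is separating by (F2).

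*(b)* Put $L=\rho+3$ and $w=\lfloor(N-6)/(\rho+4)\rfloor-3\ge1$. A *sheet* has a node $(s,j)$ for each column $1\le s\le L$ and row $1\le j\le w+1$ with $s+j$ even. It also has a node $D_s$ in each column. Its edges are $(s,j)\to(s\pm1,j+1)$ and $(s,w+1)\to D_s$, whenever both ends exist.

Take two sheets, the second one primed. Add nodes $A,B,C_1,\dots,C_6$ and the following edges:

- $D_1\to\cdots\to D_L\to D_L'\to\cdots\to D_1'\to B$;
- $A\to(1,j)$, $(1,j)'\to B$ and $(2,j)'\to B$, whenever these nodes exist;
- $A\to C_i\to B$ for $i=1,\dots,6$.

This DAG has at most $(w+1)(L+1)+2L+8=(w+3)(\rho+4)+6\le N$ nodes, all ancestors of $B$. Isolated nodes, which affect nothing below, bring the total to $N$.

We first check the orders. Every node except $B$ has at most two parents, so non-adjacent pairs avoiding $B$ have order at most two. A node $X\ne A$ that is not adjacent to $B$ has at most two parents, two children, and two other parents of those children. These nodes separate it from $B$. Finally, $\{D_L,C_1,\dots,C_6\}$ separates $A$ and $B$.

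Let $\Phi$ consist of columns $L-1$ and $L$ of both sheets. It is connected: these columns form a zigzag through all rows of each sheet, and the two zigzags are joined through the nodes $D_s,D'_s$. Each row $j\le w$ is a path of $H$, since consecutive nodes share a child. Its last node lies in $\Phi$. Its first node is adjacent in $H$ to $A$ in the first sheet, and to $B$ in the second.

Thus $H$ has an $A$–$B$ path avoiding all $C_i$, and $(A,B)$ has order exactly seven. It follows that $\mathcal G_6$ is the true skeleton plus $(A,B)$. In this graph, column $s$ is at distance at least $s-1$ from $\{A,B\}$. A separating set of radius at most $\rho$ therefore avoids $\Phi$. By (F1), it contains all $C_i$ and meets each of the first $w$ rows of one sheet. Its size is at least

$$w+6\ge\frac{N-6}{\rho+4}+2\ge\frac N{\rho+4}.\qquad∎$$

**Proof of Corollary 2.** Apply Proposition 4(a) with $\rho=\lceil\sqrt N\rceil+1$. Its proof gives a separating set of anterior nodes of size at most $k+\sqrt N$. If the set is nonempty, let $t\le\rho$ be its farthest layer. An anterior path from that layer meets all of layers $1,\dots,t$. By (F2), we can therefore enlarge the set within these layers to size $t$ if it is smaller. The set is then in range in the iteration equal to its size, which is at most $\lfloor\sqrt N\rfloor+k+2$.

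For the lower bound, use Proposition 4(b) with $\rho=\lfloor\sqrt N\rfloor-3$. The separating sets given there for pairs other than $(A,B)$ have size at most six and lie within distance at most their size. These edges are deleted by iteration 6. An iteration $r$ with $7\le r\le\rho$ then tests only sets of radius at most $\rho$ and size at most $\rho<N/(\rho+4)$. None separates $A$ and $B$. ∎

## B Proofs for the ICD Algorithm

**Proof of Lemma 4.** Form $\mathcal M_r$ from $\mathcal G_r$ by orienting an edge as $U\to V$ when $U$ is an ancestor of $V$ in $\mathcal M$, and as $U\leftrightarrow V$ when neither is an ancestor of the other. This graph is ancestral, contains $\mathcal M$, and has the same ancestor relation. It suffices to show that separating sets of size at most $r$ in $\mathcal M$ remain separating in $\mathcal M_r$. Then $\mathcal M_r$ is a MAG, and soundness of R0–R4 for $\mathcal M_r$ gives the claim.

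Suppose a path $\pi$ m-connects $X$ and $Y$ given $\mathbf Z$ in $\mathcal M_r$, where $|\mathbf Z|\le r$. Its nodes lie in $\mathrm{ant}(\{X,Y\}\cup\mathbf Z)$. Each edge $(U,V)$ of $\pi$ belongs to $\mathcal G_r$, so some path of $\mathcal M$ m-connects $U$ and $V$ given $(\mathbf Z\cap\mathrm{ant}(U,V))\setminus\{U,V\}$. This path lies in $\mathrm{ant}(U,V)$, and its interior non-colliders avoid $\mathbf Z$. If it has a tail at $V$, then $V$ has a child in $\mathrm{ant}(U,V)$ and is an ancestor of $U$. The same holds at $U$. So the path has an arrowhead at each end where the edge of $\mathcal M_r$ has one.

Concatenating these paths gives a walk in $\mathcal M$ on which every occurrence of a node of $\mathbf Z$ is a collider. Successive nodes outside $\mathbf Z$ on this walk are equal or adjacent in $H(\{X,Y\}\cup\mathbf Z)$. Hence $\mathbf Z$ does not separate $X$ and $Y$ in $\mathcal M$. ∎

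**Proof of Proposition 5.** Give each $U_i$, $1\le i\le m$, in the ladder a new parent $E_i$. These nodes join the clique of $A$ in $H$, and parent sets still have size at most two. The conclusions of Lemma 1 for the ladder are unchanged.

Iteration 0 produces $\mathcal G_0$. By Proposition 2 and Lemma 4, each pair of order one has a separating set that is admissible throughout iteration 1, so this iteration produces $\mathcal G_1$. By Lemmas 1 and 4, each pair of order two has an admissible separating parent set. Iteration 2 thus produces $\mathcal G_2$, the true skeleton plus $(A,B)$. Each of these iterations deletes an edge, since $(E_1,E_2)$, $(U_m,V_m)$ and $(A,U_1')$ have orders zero, one and two.

In iterations $3,\dots,m$, the node $F$ is out of range for $(A,B)$. The graph and the recorded sets therefore stay unchanged, and Lemma 4 continues to apply. Every triple on $A\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_i\leftarrow E_i$ is an unshielded collider, which R0 orients. All $U_i$ and $E_i$ are ancestors of $B$.

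Hence $\{U_1,\dots,U_r\}$ is admissible for $3\le r\le m$, and ICD does not stop early. With $t=\lfloor m/2\rfloor$, the union of $\{U_1,\dots,U_t\}$ with any subset of $\{E_1,\dots,E_t\}$ is admissible in one of these iterations. All $2^t$ such sets are tested, and none separates. ∎

**Proof of Proposition 6.** The following table lists all non-adjacent pairs of $\mathcal D^*$.

| Pair | Minimum separating set | Order |
|---|---|---|
| two sources | $\emptyset$ | 0 |
| $U$ with a source or $P$ | $\{A\}$ | 1 |
| $W_i$ with any non-neighbor | $\{F\}$ | 1 |
| a source with $Y_j$ or $B$ | $\{A,P\}$ | 2 |
| $F$ with a source, $A$ or $Y_j$ | $\{P,U\}$ | 2 |
| $Y_i$ with $Y_j$ | $\{A,P,U\}$ | 3 |
| $F$ with $B$ | $\{P,U,W_1,W_2\}$ | 4 |
| $B$ with $A$, $P$ or $U$ | $\mathbf Z^*=\{F,Y_1,\dots,Y_4\}$ | 5 |
| $Q$ with $P$ | $\{A,C_1,\dots,C_5\}$ | 6 |

*Verification of the table.* In the full moral graph, $\{A,P\}$ cuts off the sources, $\{P,U,W_1,W_2\}$ cuts off $F$, and $\mathbf Z^*$ cuts off $\{B,W_1,W_2\}$. In every other row, the set is the parent set of one endpoint, and the other endpoint is not its descendant. So all listed sets separate.

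For minimality we use (F1).

- Each pair listed with order one has a common ancestor.
- A source has disjoint routes to $A$ and $P$ in the moral graph, using $C_1$ if the source is $Q$. They extend disjointly to $Y_j$, to $B$ through $Y_1$ and $Y_2$, and to $F$ with the route from $A$ passing through $U$.
- For $(F,A)$, $(F,Y_j)$, $(Y_i,Y_j)$ and $(Q,P)$, every listed node is a common neighbor in the augmented graph of the pair. It lies in every separating set.
- For $(F,B)$, use the four paths with interiors $\{W_1\}$, $\{W_2\}$, $\{P,Y_1\}$ and $\{U,Y_2\}$.
- For the pairs of order five, all $Y_j$ are common neighbors. One further node must meet the paths through $F,W_1$ and through $F,W_2$, where from $A$ we reach $F$ through $P$ and $U$ respectively. This node must be $F$. Thus $\mathbf Z^*$ is the only separating set of size at most five.

*Iterations 0–4.* Each listed set of size at most four consists of ancestors of the pair. It also consists of neighbors of one endpoint in $\mathcal G_4$. These are true neighbors, except for a source paired with $B$, where we use the edges $(A,B)$ and $(P,B)$ of $\mathcal G_4$. By induction and Lemma 4, each set is admissible throughout its iteration. ICD therefore holds $\mathcal G_r$ after iteration $r$ for all $r\le4$.

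*Iteration 5.* The nodes of $\mathbf Z^*$ are children of both $P$ and $U$, and ancestors of $B$. So $(P,B)$ and $(U,B)$ are deleted, with $\mathbf Z^*$ recorded. For $(A,B)$, the set $\mathbf Z^*$ violates condition 2, because the only neighbors of $F$ in $\mathcal G_4$ are $P,U,W_1,W_2$.

The graph is now the true skeleton plus $(A,B)$ and $(Q,P)$. The triple $\langle P,A,B\rangle$ is unshielded and $A\notin\mathbf Z^*$. Rule R0 puts an arrowhead at $A$ on the edge $(A,P)$, which is the first assertion.

*Later iterations that begin with $(A,B)$ present.* Let $\mathbf T=\{Q,P,C_1,\dots,C_5\}$. The recorded set for $(P,U)$ is $\{A\}$, and those for pairs of sources are empty. So R0 marks the triples

$$\langle Q,A,C_i\rangle,\qquad\langle P,A,B\rangle,\qquad\langle P,Y_j,U\rangle,\qquad\langle P,F,U\rangle$$

as colliders. Every edge between $\mathbf T$ and its complement then has an arrowhead at its end outside $\mathbf T$. Hence $A$ is not a possible ancestor of $Q$ or $P$. Every separating set for $(Q,P)$ contains $A$, so this edge survives. This case includes iteration 6.

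*Later iterations that begin with $(A,B)$ absent.* Here $r\ge7$, and the current graph is the skeleton of the DAG $\mathcal D'$ obtained by adding $Q\to P$ to $\mathcal D^*$. The addition preserves the ancestor relation. It changes an augmented graph only when that graph contains $P$, and then only by adding the edge $(Q,P)$. This edge can be bypassed through any of $A,C_1,\dots,C_5$. Every recorded set omits one of these six nodes, since it either has size at most five or was recorded for $(A,B)$. All recorded sets are therefore valid in $\mathcal D'$, and the orientation is sound for $\mathcal D'$.

As before, R0 puts an arrowhead at $A$ on $(Q,A)$, and at $F$ and $Y_j$ on their edges to $P$. Soundness excludes an arrowhead at $A$ on $(A,U)$ or $(A,Y_j)$. Since $Q$ is adjacent to neither $U$ nor $Y_j$, closure under R1 gives $A\to U$ and $A\to Y_j$. Thus every edge leaving $\mathbf T\cup\{A\}$ has an arrowhead at its outer end.

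Only the six nodes $A,C_1,\dots,C_5$ can now satisfy condition 3 for $(Q,P)$. As $r\ge7$, no set is admissible. The edge $(Q,P)$ survives every iteration and appears in the output. ∎
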